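# UNIEXTREMAL PRINCIPLES FOR GAMES WHOSE INTERNAL EXTREMIZATIONS ARE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $K(p,q)$ be a concave-convex function on a product of two polytopes. Suppose that each function $K(\cdot,q)$ has a linear programming formulation with at most $r$ inequalities, and that each $K(p,\cdot)$ has one with at most $s$. Auxiliary variables are allowed, and the formulations need not be related to one another. We prove that the whole saddle value problem then reduces to one pair of dual finite linear programs, of size $2^{O(rs\min(r,s))}$.

The order of the exponent is exact. For all large $r$ and $s$ there are such games, with two variables per player, in which every exact linear or semidefinite formulation of either player's guaranteed payoff has size $2^{\Omega(rs\min(r,s))}$. For $r=s$ the worst-case cost of removing the internal extremization is therefore $2^{\Theta(r^3)}$. Examples show that a finite reduction can fail if the sizes are not uniformly bounded, or if the internal problems are quadratic programs.

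**Key Words.** Polyextremal Problems, Saddle Values, Constrained Games, Parametric Linear Programming, Extension Complexity, Non-negative Rank.

## Table of Contents

1. Introduction: The Cost of Removing an Extremization
2. Assumptions and Definitions
3. Constructing Dual Programs from the Internal Problems
4. The Main Reduction Theorem
5. Games Attaining the Bound
6. Relation of the Theorems to the Literature
7. Two Simple Examples
8. Conclusions

Appendix

References

## 1. Introduction: The Cost of Removing an Extremization

Charnes [6] proved in 1953 that a bilinear game with polyhedral constraints is equivalent to a dual pair of linear programs. Charnes, Gribik, Kortanek and Levine [7] record his question of which other biextremal problems admit a uniextremal principle. They treat the payoff

$$g(p)+p^TAq+h(q)$$

by means of separably-infinite programs. If $g$ and $h$ have linear programming formulations with $r$ and $s$ inequalities, dualizing the internal problem gives each player a finite program with $r+s$ inequalities.

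That construction uses the algebraic form of the payoff. We ask what remains when the form is discarded. Consider the problem

$$\text{find}\quad \max_{p\in P}\ \min_{q\in Q}\ K(p,q),$$

where $P,Q$ are polytopes and $K$ is concave-convex. Suppose only that, whenever one player's choice is fixed, the other player's objective can be formulated as a linear program of bounded size. *Must the game itself be a linear program, and if so, how large a one?*

Even finiteness is not evident, since the hypothesis supplies a continuum of unrelated programs. Juditsky and Nemirovski [11] note that the usual calculus of conic representations does not reach the maximum of an infinite family of representable functions. They proceed by assuming a joint representation of $K$.

We show that in the linear case a joint representation always exists. With internal programs of sizes $r$ and $s$, its size is at most $2^{O(rs\min(r,s))}$ (Theorem 1). The exponent cannot be improved by more than a constant factor, even if semidefinite programs are admitted (Theorem 2). An argument using only the numbers of linear pieces would give a doubly exponential bound (see Theorem 3), so the proof must use the algebraic structure of small linear programs.

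## 2. Assumptions and Definitions

Let $Z$ be a polytope with non-empty interior and let $f:Z\to\mathbb R$ be convex.

**Definition.** A *linear formulation* of $f$ consists of a polyhedron $E$ and affine maps $\pi,c$ such that $\pi(E)=Z$ and

$$f(x)=\min\{c(z)\mid z\in E,\ \pi(z)=x\}\quad\text{for all }x\in Z. \tag{1}$$

Its size is the number of inequalities describing $E$; equations and variables are not counted. The least size of a linear formulation is denoted $\operatorname{size}f$. A *semidefinite formulation of order $\sigma$* is defined in the same way, with an infimum in (1) and with $E=\{z\mid A_0+\sum z_jA_j\succeq0\}$ for symmetric $\sigma\times\sigma$ matrices $A_j$. A concave function is treated through its negative.

A linear formulation of size $\sigma$ yields a diagonal semidefinite formulation of order $\sigma$. Size is subadditive. It is unchanged by adding an affine function, by positive scaling, and by an invertible affine change of variables.

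A function of finite size is polyhedral. A *region* of a polyhedral convex or concave function $f$ is a set $\{x\in Z\mid f(x)=\ell(x)\}$, with $\ell$ affine, which has non-empty interior. No region meets the interior of another.

**Assumption 1.** $P\subset\mathbb R^m$ and $Q\subset\mathbb R^n$ are polytopes with non-empty interiors, $m,n\ge1$. The function $K:P\times Q\to\mathbb R$ is concave in $p$ and convex in $q$.

**Assumption 2.** $\operatorname{size}K(\cdot,q)\le r$ for every $q\in Q$, and $\operatorname{size}K(p,\cdot)\le s$ for every $p\in P$.

We call $K(\cdot,q)$ and $K(p,\cdot)$ the *slices* of $K$. The players' guaranteed payoffs are

$$\varphi(p)=\min_{q\in Q}K(p,q),\qquad \psi(q)=\max_{p\in P}K(p,q).$$

By a uniextremal principle for a player we mean a formulation of that player's guaranteed payoff, as furnished by the programs of [6] and [7]. Finally, put

$$\kappa(r,s)=rs\min(r,s).$$

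The letter $C$ denotes absolute constants, not always the same, and logarithms are to base 2.

## 3. Constructing Dual Programs from the Internal Problems

Throughout this section Assumption 1 holds and all slices are polyhedral. For a biaffine function $B$ (one which is affine in each of $p$ and $q$), define the convex sets

$$P_B=\{p\in P\mid K(p,\cdot)\ge B(p,\cdot)\text{ on }Q\},\qquad Q_B=\{q\in Q\mid K(\cdot,q)\le B(\cdot,q)\text{ on }P\}.$$

Then $K=B$ on $P_B\times Q_B$. We call this product a *cell* if it has non-empty interior. Biaffine functions agreeing on an open set coincide, so different cells have disjoint interiors.

**Lemma 1.**

(i) *The interiors of the cells form a dense subset of $P\times Q$.*

(ii) *If $P_B\times Q_B$ is a cell and $p\in\operatorname{int}P_B$, then $Q_B$ is a region of $K(p,\cdot)$. Likewise $P_B$ is a region of $K(\cdot,q)$ for $q\in\operatorname{int}Q_B$.*

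*Proof.* (i) Take open balls $U\subset P$ and $V\subset Q$. For each ball $V'\subset V$ with rational centre and radius, consider the set of $p\in U$ for which $K(p,\cdot)$ is affine on $V'$. These countably many sets cover $U$, and they are closed in $U$ because $K$ is continuous in $p$. By Baire's theorem one of them contains a ball $U'$.

Repeat the argument on $U'\times V'$ with the variables interchanged. This gives a product of balls $U''\times V''$ on which $K$ equals a biaffine function $B$. A convex function majorizes any affine function with which it agrees on an open set. Hence $U''\subset P_B$, and similarly $V''\subset Q_B$.

(ii) It suffices to show that $K(p,q)=B(p,q)$ implies $q\in Q_B$. The concave function $K(\cdot,q)-B(\cdot,q)$ is non-negative on $P_B$ and vanishes at the interior point $p$. It therefore vanishes near $p$, and so is non-positive on $P$. The second statement is symmetric. ∎

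In particular the cells are polytopes. Let $\mathcal V$ be the set of pairs $(B,v)$ such that $B$ defines a cell and $v$ is a vertex of $P_B$.

**Lemma 2.** *If there are finitely many cells, then they cover $P\times Q$, and on $P\times Q$*

$$K(p,q)=\max\Big\{\sum_{\mathcal V}\lambda(B,v)B(v,q)\ \Big|\ \sum_{\mathcal V}\lambda(B,v)v=p,\ \sum_{\mathcal V}\lambda(B,v)=1,\ \lambda\ge0\Big\}. \tag{2}$$

*Proof.* The union of the cells is closed and dense, so it is $P\times Q$. Since $B(v,q)\le K(v,q)$ for $(B,v)\in\mathcal V$, concavity shows that every sum in (2) is at most $K(p,q)$. For equality, take a cell containing $(p,q)$ and write $p$ as a convex combination of the vertices of its $P_B$. ∎

Write $Q=\{q\mid Yq\ge b\}$, with one inequality per facet, and $B(v,q)=B(v,0)+u(B,v)^Tq$. In the situation of Lemma 2 we form the following dual pair.

**Program I.** Find

$$\max\ \sum_{\mathcal V}\lambda(B,v)B(v,0)+y^Tb$$

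from among $p$, $\lambda\ge0$, $y\ge0$, subject to

$$\sum_{\mathcal V}\lambda(B,v)v=p,\qquad \sum_{\mathcal V}\lambda(B,v)=1,\qquad Y^Ty=\sum_{\mathcal V}\lambda(B,v)u(B,v).$$

**Program II.** Find $\min\delta$ from among $q,\delta$, subject to

$$Yq\ge b,\qquad \delta\ge B(v,q)\ \text{ for all }(B,v)\in\mathcal V.$$

For fixed $p$ and $\lambda$, maximizing over $y$ in Program I gives $\min_{q\in Q}\sum\lambda(B,v)B(v,q)$. By the bilinear minimax theorem and (2), maximizing next over $\lambda$ gives $\varphi(p)$. For fixed $q$, the least $\delta$ in Program II is $\psi(q)$, again by (2). Thus the two programs are linear formulations of $\varphi$ and $\psi$.

It remains to count the cells. Suppose that each $K(\cdot,q)$ has at most $M$ regions, and take any finite family of distinct cells $P_\alpha\times Q_\alpha$. Choose interior points $(p_\alpha,q_\alpha)$ of these cells so that every pair $(p_\alpha,q_\beta)$ is interior to some cell, not necessarily one of the family. By Lemma 1(i), this imposes finitely many open dense conditions. Let $\mathcal C_\beta$ be the collection of sets $Q_B$, taken over all cells with $q_\beta\in\operatorname{int}Q_B$.

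**Lemma 3.**

(i) $|\mathcal C_\beta|\le M$.

(ii) *If $q_\beta\notin\operatorname{int}Q_\alpha$, then $\mathcal C_\beta$ contains a region of $K(p_\alpha,\cdot)$ other than $Q_\alpha$.*

(iii) *Let a square matrix of rank $\rho$ be indexed by a subfamily. Suppose its diagonal entries are non-zero and its $(\alpha,\beta)$ entry vanishes whenever $q_\beta\notin\operatorname{int}Q_\alpha$. Then the subfamily has at most $M\rho$ members.*

*Proof.* For the cells with $q_\beta\in\operatorname{int}Q_B$, the sets $P_B$ have disjoint interiors and are regions of $K(\cdot,q_\beta)$. So there are at most $M$ such cells, which gives (i). For (ii), take the cell containing $(p_\alpha,q_\beta)$ in its interior and apply Lemma 1(ii).

In (iii), each column has at most $M$ non-zero entries. No row is zero, so the supports of $\rho$ columns spanning the column space cover all rows. ∎

## 4. The Main Reduction Theorem

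We first describe the regions of a function of small size algebraically. Let $f$ be convex on $Q$ with $\operatorname{size}f\le s$.

Along any line contained in the polyhedron $E$ of (1), $\pi$ is constant because $Q$ is bounded, and then $c$ is constant because $f$ is finite. We may therefore use as variables the $s$ slacks and one further variable fixed at 1. This gives

$$E=\{z\in\mathbb R^{s+1}\mid z\ge0,\ Wz=w\},\qquad \Pi(E)=Q,\qquad f(q)=\min\{c^Tz\mid z\in E,\ \Pi z=q\},$$

where $W$ has $k$ independent rows. Since $Q$ has interior points, the $k+n$ rows of $W$ and $\Pi$ together are independent. The *data matrix*

$$X=\begin{pmatrix}W&w\\ \Pi&0\\ c^T&0\end{pmatrix}$$

thus has $s+2$ columns and at most $s+2$ rows.

Let $I$ range over the feasible bases of $Wz=w$, with basic solutions $z^I\in E$. Let $J$ range over the dual feasible bases of $\binom W\Pi$, with reduced cost vectors $d^J\ge0$. For each $J$ there is an affine function $\ell_J$ such that

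$$c^Tz=\ell_J(\Pi z)+(d^J)^Tz\quad\text{for all }z\in E, \tag{3}$$

and $f=\max_J\ell_J$ on $Q$ by linear programming duality. Put

$$R_J=\{q\in Q\mid f(q)=\ell_J(q)\},\qquad V_J=\{I\mid (d^J)^Tz^I=0\}.$$

**Lemma 4.**

(i) *Every region of $f$ is one of the $R_J$, and $R_J=\operatorname{conv}\{\Pi z^I\mid I\in V_J\}$. In particular $f$ has at most $2^{s+1}$ regions, each with at most $2^{s+1}$ vertices.*

(ii) *If $R_J$ meets the interior of $R_{J'}$, then $V_J=V_{J'}$.*

(iii) *The number $k$ and the signs of the minors of $X$ determine the feasible bases, the dual feasible bases, and the sets $V_J$.*

*Proof.* (i) The first assertion follows from $f=\max_J\ell_J$. By (3), $R_J$ is the image of the face $\{z\in E\mid(d^J)^Tz=0\}$. The vertices of that face are the $z^I$ with $I\in V_J$, and $\Pi$ annihilates its recession cone.

(ii) Near the common point we have $\ell_J\le f=\ell_{J'}$, with equality at that point. Hence $\ell_J=\ell_{J'}$, and (3) gives the claim.

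(iii) By Cramer's rule each coordinate of $z^I$ or $d^J$ is zero or, up to a sign fixed by the indices, a quotient of two minors of $X$. Moreover $I\in V_J$ exactly when $z^I$ and $d^J$ have disjoint supports. ∎

We also use Warren's theorem, in the form which allows the sign zero [15], [18]: $\mu$ real polynomials of degree at most $\delta\ge1$ in $\nu$ variables realize at most $(C\delta\mu)^\nu$ sign vectors.

**Theorem 1.** *Under Assumptions 1 and 2 the number of cells is at most $2^{C\kappa(r,s)}$. Consequently (2) holds, and Programs I and II are dual finite linear programs of size at most $2^{C\kappa(r,s)}$ which formulate $\varphi$ and $\psi$.*

*Proof.* Interchanging the players if necessary, assume $s\le r$. By Lemma 4(i) we may take $M=2^{r+1}$. Take a finite family of cells and points as in Lemma 3. For each $\alpha$ choose a data matrix $X_\alpha$ for $K(p_\alpha,\cdot)$, and a dual feasible basis $J_\alpha$ with $R_{J_\alpha}(X_\alpha)=Q_\alpha$.

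The *type* of $\alpha$ consists of $k$, the signs of the minors of $X_\alpha$, and $J_\alpha$. There are at most $4^{s+2}$ minors, of degree at most $s+2$, in at most $(s+2)^2$ variables. By Warren's theorem there are at most $2^{Cs^3}$ types.

Fix a type and write $J_*$ for the common value of $J_\alpha$. By Lemma 4(iii) the sets $V_J$ are the same for all members of the type.

Let $\beta$ be a member, let $R\in\mathcal C_\beta$, and let $J$ satisfy $V_J\ne V_{J_*}$. Then $q_\beta\in R$, while $q_\beta\notin R_J(X_\beta)$ by Lemma 4(ii). Since $R_J(X_\beta)$ is convex, $R$ has a vertex $v_\beta(R,J)$ outside it. Define

$$F_\beta(X)=\prod_{R\in\mathcal C_\beta}\ \prod_{J:\,V_J\ne V_{J_*}}\ \prod_{I\in V_J}\big\|\det(W_I)\,\big(\Pi z^I-v_\beta(R,J)\big)\big\|^2 .$$

By Cramer's rule this is a polynomial in the entries of $X$, of degree at most

$$\Delta=2(s+2)\,4^{s+1}M.$$

Every $\Pi z^I(X_\beta)$ with $I\in V_J$ belongs to $R_J(X_\beta)$. Hence $F_\beta(X_\beta)\ne0$.

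Now let $\alpha$ be of the same type, with $q_\beta\notin\operatorname{int}Q_\alpha$. By Lemma 3(ii), some $R\in\mathcal C_\beta$ has the form $R=R_J(X_\alpha)\ne Q_\alpha$. Lemma 4(i) shows that $V_J\ne V_{J_*}$. It also shows that the vertex $v_\beta(R,J)$ of $R$ equals $\Pi z^I(X_\alpha)$ for some $I\in V_J$. Hence $F_\beta(X_\alpha)=0$.

The rank of the matrix $(F_\beta(X_\alpha))$ is at most the number of monomials of degree at most $\Delta$. By Lemma 3(iii), the type has at most

$$M(\Delta+1)^{(s+2)^2}\le2^{Crs^2}$$

members. Multiplying by the number of types bounds every finite family of cells by $2^{Crs^2}$.

Finally, each $P_B$ has at most $2^{r+1}$ vertices. Also $Q$ has at most $2^s$ facets, because their preimages are distinct faces of a polyhedron with $s$ inequalities. The bounds on Programs I and II follow. ∎

**Corollary 1.1.** *Let Assumption 1 hold. Then Assumption 2 holds for some $r,s$ if and only if there are a polyhedron $E$ and affine maps $\pi,c,u$, with $\pi(E)=P$, such that*

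$$K(p,q)=\max\{c(z)+u(z)^Tq\mid z\in E,\ \pi(z)=p\}\quad\text{on }P\times Q. \tag{4}$$

*Proof.* Formula (2) has the form (4). Conversely, let $E$ in (4) be described by $\sigma$ inequalities. Then $\operatorname{size}K(\cdot,q)\le\sigma$. Moreover $K(p,\cdot)$ is a maximum of at most $2^\sigma$ affine functions, one for each minimal face of $E\cap\pi^{-1}(p)$, so its size is bounded too. ∎

## 5. Games Attaining the Bound

**Theorem 2.** *There are absolute constants $c_0>0$ and $r_0$ with the following property. For all $r,s\ge r_0$ there is a game satisfying Assumptions 1 and 2, with $P$ and $Q$ rectangles in $\mathbb R^2$, for which every semidefinite formulation of $\varphi$ or of $\psi$ has order at least $2^{c_0\kappa(r,s)}$. The same bound holds for the size of linear formulations.*

The payoff will be a sum over the nodes of a tree of depth $D$ with about $L$ branches at each node. Each slice involves only one path of the tree, while the whole game contains a free parameter for each leaf.

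Fix integers $D\ge1$ and $L\ge8$, and let $\tau>0$ be small. In this section $O$ and $\Theta$ refer to $\tau\to0$, with constants depending only on $D$ and $L$.

The *weight* of a kink of a piecewise linear function of one variable is the jump in its slope. Up to an affine function, such a function is the sum of the terms $w(x-b)_+$ over its kinks $b$ with weights $w$. Any of these terms may be replaced by $w(b-x)_+$.

**Definition.** A function is *$(D,L,\Lambda)$-graded* if it has the form

$$f(x)=\sum_{k=0}^{d-1}w_k\tau^k\sum_{i=0}^{n_k}\big(x-(\beta_k+2i)\tau^k\big)_+ \tag{5}$$

with $d\le D$, $0\le n_k<L$, and $w_k,\beta_k\in[1/\Lambda,\Lambda]$.

By Theorem A1 of the Appendix, for small $\tau$ such a function has size at most $C(\sqrt D+\log L)$ on any compact interval.

**The elementary payoff.** Put $\xi_j=2j\tau\le\frac12$ for $1\le j\le L$, and put $\xi_0=-1$, $\xi_{L+1}=1$. For $1\le j\le L$, let $H_j$ be the hat function which equals 1 at $\xi_j$ and is supported on $[\xi_{j-1},\xi_{j+1}]$. Let $T(y)=(1-|y|)_+$, and for $|\xi|<1$ let

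$$G(x,\xi)=\tfrac12\big(1+\min(x,\xi)\big)\big(1-\max(x,\xi)\big)\ \text{ if }|x|\le1,\qquad G(x,\xi)=0\ \text{ otherwise}.$$

The function $G(\cdot,\xi)$ has a kink of weight $-1$ at $\xi$, and kinks of weights $(1\pm\xi)/2$ at $\pm1$. Put $U(x)=\sum_{j=1}^LG(x,\xi_j)$ and

$$\Gamma(x,y)=\sum_{j=1}^L\Big(T(y)-\tfrac14H_j(y)\Big)G(x,\xi_j)=U(x)T(y)-\tfrac14\sum_{j=1}^LH_j(x)G(y,\xi_j). \tag{6}$$

The two expressions agree because $G(x,\xi_j)=\sum_iH_i(x)G(\xi_i,\xi_j)$ and $G$ is symmetric. The function $\Gamma$ vanishes unless $|x|<1$ and $|y|<1$. On $[-1,1]$ we have

$$H_j\le2T,\qquad \sum_jH_j\le3U,\qquad U\le L/2,\qquad U(x)\le L(1-x). \tag{7}$$

For the first two inequalities, note that $2T$ and $3G(\cdot,\xi_j)$ are concave, non-negative, and at least 1 at $\xi_j$. The last two are immediate from the formula for $G$.

**The tree.** Consider words $\nu$ of length $|\nu|\le D$ in the letters $3,\dots,L-2$. Put $a_\emptyset=b_\emptyset=0$ and

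$$a_{\nu i}=a_\nu+(2i+1)\tau^{|\nu|+1},\qquad b_{\nu i}=b_\nu+2i\,\tau^{|\nu|+1}.$$

The local coordinates $x_\nu=(p-a_\nu)/\tau^{|\nu|}$ and $y_\nu=(q-b_\nu)/\tau^{|\nu|}$ satisfy

$$x_\nu=(2i+1)\tau+\tau x_{\nu i},\qquad y_\nu=2i\tau+\tau y_{\nu i}. \tag{8}$$

Choose $t_\nu\in[0,1]$ for each of the $(L-4)^D$ words of length $D$, and set $t_\nu=1$ for shorter words. On $[-1,1]^2$ define

$$K_t(p,q)=L|q|+\sum_\nu t_\nu\,\tau^{2|\nu|}\,\Gamma(x_\nu,y_\nu).$$

**Lemma 5.** *For sufficiently small $\tau$ and every $t$, the function $K_t$ is concave-convex, and for all $p,q$*

$$\operatorname{size}K_t(\cdot,q)\le C(\sqrt D+\log L),\qquad \operatorname{size}K_t(p,\cdot)\le C\sqrt D .$$

*Proof.* The slices at $q=\pm1$ are constant and those at $p=\pm1$ equal $L|q|$. We consider the others.

*Case 1: $q$ is fixed.* By (8), the words with $|y_\nu|<1$ form a chain $\nu_0=\emptyset$, $\nu_{k+1}=\nu_ki_k$, ending at some $\nu_d$. Only these words contribute. Write $x_k,y_k$ for their coordinates.

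Use the first expression in (6). Level $k$ contributes to $-K_t(\cdot,q)$ a kink at each point $x_k=\xi_j$, of weight

$$t_{\nu_k}\tau^k\big(T(y_k)-\tfrac14H_j(y_k)\big)\ \ge\ \tfrac12t_{\nu_k}\tau^kT(y_k).$$

It also contributes non-positive weights, of modulus at most $L\tau^k$, at $x_k=\pm1$. For $k=0$ these two points are the ends of the domain. For $k\ge1$ they are, by (8), the kinks $j=i_{k-1}$ and $j=i_{k-1}+1$ of level $k-1$, and we combine the weights there.

For $k<d$ we have $y_k=O(\tau)$, so the combined weights of level $k$ lie in $[\tau^k/3,\tau^k]$. The weights of level $d$ are non-negative. Hence the slice is concave.

For $k<d$, divide the kinks of level $k$ into five non-empty groups:

$$j\le i_k-2,\qquad j=i_k-1,\qquad j=i_k,\qquad j=i_k+1,\qquad j\ge i_k+2.$$

Within a group the weights are equal, since $H_j(y_k)=0$ when $|j-i_k|\ge2$. In the variable $(p-a_{\nu_d})/\tau$, kink $j$ of level $k$ lies at

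$$\big(2(j-i_k)-1+O(\tau)\big)\tau^k,$$

where the error term does not depend on $j$. Collect corresponding groups over all $k<d$, and reverse the variable for the first three. This gives five $(D,L,2L)$-graded functions.

At level $d$ all weights are equal except at most two consecutive ones. That level therefore consists of at most two single kinks and two equally spaced runs of equal weights. Each non-zero run is, after rescaling, of the form (5) with one level. Theorem A1 and subadditivity give the first bound.

*Case 2: $p$ is fixed.* Now let $\nu_0,\dots,\nu_d$ be the chain of words with $|x_\nu|<1$. By (7) and the second expression in (6), level $k$ contributes $t_{\nu_k}\tau^k$ times the following weights:

- $H_j(x_k)/4$ at $y_k=\xi_j$, which is non-zero for at most two $j$;
- a number in $[U(x_k)/4,\ U(x_k)]$ at each of $y_k=\pm1$;
- $-2U(x_k)$ at $y_k=0$.

For $k=0$ the negative weight is absorbed by $L|q|$. The negative weight of level $k+1$ lies at $y_k=\xi_{i_k}$, and $H_{i_k}(x_k)=(1-x_{k+1})/2$. By (7), the combined weight at that point is at least

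$$\tau^k(1-x_{k+1})\big(\tfrac18-2L\tau\big)\ge0.$$

Hence the slice is convex.

For $k\le d-2$, both $x_k$ and $x_{k+1}$ are $O(\tau)$. Thus $U(x_k)=L/2+O(\tau)$, and $H_{i_k}(x_k)$ and $H_{i_k+1}(x_k)$ are both $\frac12+O(\tau)$. Level $k$ then has four kinks, at $y_k=-1,\ \xi_{i_k},\ \xi_{i_k+1},\ 1$, with combined weights in $[\tau^k/16,L\tau^k]$. Their positions relative to $b_{\nu_d}$ are

$$-\big(1+O(\tau)\big)\tau^k,\quad -\big(2i_{k+1}+O(\tau)\big)\tau^{k+2},\quad \big(2+O(\tau)\big)\tau^{k+1},\quad \big(1+O(\tau)\big)\tau^k .$$

After an affine change of variable, each of these four sequences gives a $(D,1,2L)$-graded function. At most nine kinks remain, from the last two levels and from $q=0$. Theorem A1 gives the second bound. ∎

*Proof of Theorem 2.* By symmetry assume $s\le r$. Take $D=\lfloor(\varepsilon s)^2\rfloor$ and $L=\lfloor2^{\varepsilon r}\rfloor$, and fix $\tau$ as in Lemma 5. Let $\omega$ be a common Lipschitz constant of the functions $K_t$. On $P=Q=[-1,1]\times[-\omega,\omega]$ consider the payoff

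$$\widetilde K_t\big((p,u),(q,v)\big)=K_t(p,q)-uq-pv .$$

The sizes of its slices exceed those of $K_t$ by at most 2. So Assumptions 1 and 2 hold if $\varepsilon$ is a small absolute constant and $r_0$ is large.

The first player's guaranteed payoff is

$$\varphi_t(p,u)=\min_q\{K_t(p,q)-uq\}-\omega|p| .$$

By convexity, $K_t(p,q)=\omega|p|+\max_{|u|\le\omega}\{\varphi_t(p,u)+uq\}$. Hence $\varphi_t$ determines $K_t$, and in the same way so does $\psi_t$. In turn $K_t$ determines $t$: for $|\nu|=D$, the value $K_t(a_\nu,b_\nu)$ is a known constant plus $t_\nu\tau^{2D}\Gamma(0,0)$, and $\Gamma(0,0)>0$.

Consider a semidefinite formulation of order at most $\sigma$, padded to order $\sigma$. The maps $\pi$ and $c$ are constant in any direction $z$ with $\sum z_jA_j=0$, so $\sigma^2$ variables suffice. The formulation is therefore specified by $(\sigma^2+1)(\sigma^2+3)\le8\sigma^4$ real numbers.

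By the Tarski–Seidenberg theorem, the relation "these numbers formulate $\varphi_t$" is semialgebraic. By the preceding paragraphs it determines $t$ from the numbers. Semialgebraic maps do not increase dimension [4, Chapter 2]. So the vectors $t$ for which $\varphi_t$ has such a formulation form a semialgebraic set of dimension at most $8\sigma^4$. The same holds for $\psi_t$.

If $8\sigma^4<(L-4)^D$, these two sets cannot cover the cube of all $t$. Hence for some $t$ both functions require order at least $\frac12(L-4)^{D/4}$, which is at least $2^{c_0rs^2}$. ∎

For comparison, we record what happens when slices are measured by their numbers of regions.

**Theorem 3.** *Let Assumption 1 hold. Suppose that the slices $K(\cdot,q)$ and $K(p,\cdot)$ are polyhedral, with at most $M$ and $N$ regions respectively. Then there are at most $M\binom{M+N-1}{M}$ cells, whatever the dimensions. For $M,N\ge20$ there are examples with $m=n=1$ having at least $\binom{M+N}{M}^{c_1}$ cells, where $c_1>0$ is absolute.*

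*Proof.* In the setting of Lemma 3, label the finitely many polytopes involved by distinct non-zero numbers $\theta(R)$. Let $x^\alpha\in\mathbb R^{N-1}$ list the labels of the regions of $K(p_\alpha,\cdot)$ other than $Q_\alpha$, padded with zeros. Put

$$F_\beta(x)=\prod_{R\in\mathcal C_\beta}\prod_{j=1}^{N-1}\big(x_j-\theta(R)\big).$$

The only region of $K(p_\beta,\cdot)$ containing $q_\beta$ is $Q_\beta$, so $F_\beta(x^\beta)\ne0$. By Lemma 3(ii), $F_\beta(x^\alpha)=0$ when $q_\beta\notin\operatorname{int}Q_\alpha$. The $F_\beta$ are symmetric and of degree at most $M$ in each variable, so they lie in a space of dimension $\binom{M+N-1}{M}$. Lemma 3(iii) gives the upper bound.

For the examples assume $M\ge N$. Take $K_t$ with all $t_\nu=1$, $D=\lfloor N/10\rfloor-1$ and $L=\lfloor4M/N\rfloor+4$. Its slices have at most $L(D+1)+1\le M$ and $4(D+1)+2\le N$ regions.

For each word $\nu$ of length $D$, the slice $K_t(\cdot,b_\nu)$ has $L$ kinks in the interval $|x_\nu|<1$, and these intervals are disjoint. Since the cells cover the square, each such kink is an endpoint of some $P_B$. So there are at least $(L-4)^D$ cells. The claim follows from $\binom{M+N}{N}\le(2eM/N)^N$. ∎

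## 6. Relation of the Theorems to the Literature

Representation (4) is the linear case of the conic representations of Juditsky and Nemirovski [11], on which disciplined saddle programming [17] is based. They derive uniextremal programs from such a representation, as we derived Programs I and II from (2), and they give rules for building representations. Corollary 1.1 characterizes the linearly representable payoffs on polytopes by their slices alone. Theorems 1 and 2 determine the worst-case size. We know of no earlier result of either kind.

In Rockafellar's correspondence between saddle functions and convex bifunctions [16, §§33–34], the slices $K(p,\cdot)$ describe a family of parallel sections of one convex set, and the slices $K(\cdot,q)$ describe a family of its projections. Klee [12] characterized polyhedra by means of full families of sections or of projections. Here only restricted families are available, and Example 1 below shows that a uniform bound is then needed.

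Lemma 3 is modelled on Bollobás's set-pair theorem [5] and its proof by linear algebra [14]. Once Lemma 1 is known, the upper bound in Theorem 3 is a standard argument of that kind. The corresponding planar problem, on partitions of a rectangle, was studied by Ahlswede and Yudin [1]. The additional step in Theorem 1 is to make the polynomials depend on the data of a linear program, of which there are only about $s^2$.

The dimension count in Theorem 2 follows the lower bounds for generic polytopes in [8] and [9]. In the Appendix, Lemma A2 adapts the block subtraction device of Kwan, Sauermann and Zhao [13], recently used also in [3]. The logarithmic term comes from the reflection method of [2], [8] and [10]. What we need beyond these sources is that the costs $\sqrt D$ and $\log L$ add, so that all levels of a graded function share one system of reflections.

## 7. Two Simple Examples

In both examples $P=Q=[0,1]$.

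**Example 1. Polyhedral slices of unbounded size.** For $k\ge0$ let $\theta_k(x)=\big(\min(x,2^{1-k}-x)\big)_+$, so that $\theta_{k+1}\le\theta_k$ and $\theta_0(x)=x$. Put

$$K(p,q)=\sum_{k\ge1}4^{-k}\theta_k(p)\big(\theta_{k-1}(q)-\tfrac12\theta_k(q)\big).$$

Each slice is a finite sum and so is piecewise linear.

A sum $\sum_{k\ge1}w_k\theta_k$ has slope jump $w_{k+1}-2w_k$ at $2^{-k}$. For $K(\cdot,q)$ we have $2w_k\ge4^{-k}\theta_k(q)\ge4w_{k+1}\ge0$, so this slice is concave. Up to a linear term, $-K(p,\cdot)$ is such a sum with $w_k=\frac124^{-k}\big(\theta_k(p)-\frac12\theta_{k+1}(p)\big)$, and it is concave for the same reason.

However, $K(\cdot,2^{-l})$ has at least $l$ kinks. By Lemma 4(i) and Corollary 1.1, no representation (4) exists, although every internal problem is a finite linear program.

**Example 2. Quadratic internal problems.** Let $\eta$ be a continuously differentiable function which is positive on $(0,1)$, consists of three quadratic pieces there, and vanishes elsewhere. Scale it so that $\eta\le1$ and $|\eta''|\le1$. Put

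$$K(p,q)=q^2-2pq-p^2+\sum_{k\ge1}4^{-k}\,\eta(2^kp-1)\,\eta(2^kq-1).$$

Each slice involves at most one term of the series. The slices are therefore strongly concave or strongly convex, with at most five quadratic pieces. With one variable per piece, each internal problem is a convex quadratic program in five bounded variables.

Now $K(p,q)+2p^2$ is $(q-p)^2$ plus the series. So $\varphi(p)+2p^2$ vanishes exactly at $p=0$ and $p=1,\frac12,\frac14,\dots$. Hence $\varphi$ is not semialgebraic, and it has no semidefinite formulation of any order.

## 8. Conclusions

For concave-convex games on polytopes, the reduction of two extremizations to one needs no special form of the payoff. It is enough that the slices have linear formulations of bounded sizes $r$ and $s$. The special form does affect the size. The separable payoffs of [7] cost $r+s$ inequalities, while for general payoffs the worst-case cost is $2^{\Theta(rs\min(r,s))}$, whether linear or semidefinite programs are used.

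These results concern the existence of exact formulations. The hard games contain exponentially many parameters, selected by a dimension count, and their fine structure is very small in scale. We have not shown a comparable lower bound for approximate formulations or for efficiently computable payoffs.

## Appendix

The *non-negative rank* $\operatorname{rank}_+S$ of a matrix is the least number of non-negative matrices of rank one whose sum is $S$.

We use the easy half of Yannakakis's theorem [19]. Let $f$ be convex and piecewise linear on a compact interval $Z$. Its *slack matrix* is $S(x,\ell)=f(x)-\ell(x)$, where $x$ runs over the kinks and endpoints and $\ell$ over the affine pieces. Then

$$\operatorname{size}f\le\operatorname{rank}_+S+2. \tag{A1}$$

Indeed, let $S(x,\ell)=\sum_\mu A(x,\mu)A'(\mu,\ell)$ with $A,A'\ge0$, and consider the system

$$x\in Z,\qquad z\ge0,\qquad \delta-\ell(x)=\sum_\mu z_\mu A'(\mu,\ell)\ \text{ for all }\ell .$$

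It implies $\delta\ge f(x)$. It is solvable with $\delta=f(x)$ at the kinks and endpoints, and hence everywhere on $Z$.

**Lemma A1.** *Let $S$ have rank at most 4 and entries $a_xb_y(1+e_{xy})$, where $a_x,b_y>0$ and $|e_{xy}|\le\frac15$. Then $\operatorname{rank}_+S\le10$.*

*Proof.* The matrix $e$ has rank $\rho\le5$, and we may assume $\rho\ge1$. Choose rows $x_1,\dots,x_\rho$ of $e$ spanning maximal volume. By Cramer's rule, $e_{xy}=\sum_\mu c_{x\mu}e_{x_\mu y}$ with $|c_{x\mu}|\le1$. Put $g_{\mu y}=\rho\, e_{x_\mu y}\in[-1,1]$. Then

$$1+e_{xy}=\frac1{2\rho}\sum_{\mu=1}^\rho\Big[(1+c_{x\mu})(1+g_{\mu y})+(1-c_{x\mu})(1-g_{\mu y})\Big].\qquad∎$$

In the next lemma $S$ depends on $\tau$ and possibly on other parameters. All estimates are as $\tau\to0$, uniformly in those parameters.

**Lemma A2.** *Let $S\ge0$ have rank at most 4. Let its rows be indexed by distinct integers $k\in[0,D)$, and let each column $y$ have an integer level $l(y)\in[0,D)$. Assume:*

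(a) *$S(k,y)=O(\tau^{-|k-l(y)|})$ for all entries.*

(b) *On each of the two sets $k\le l(y)-2$ and $k\ge l(y)+2$ we have $S(k,y)=a_kb_y(1+O(\tau))$. Here the factors are positive, may differ between the two sets, and satisfy $a_kb_y=\Omega(\tau^{1-|k-l(y)|})$.*

*Then $\operatorname{rank}_+S\le36\lceil\sqrt D\rceil$ for small $\tau$.*

*Proof.* Put $h=\lceil\sqrt D\rceil$ and divide the integers into the blocks $[\mu h,(\mu+1)h)$. At most $h$ blocks contain levels of columns. The *window* of a block is its union with its two neighbours. Split the columns into four classes according to $\mu$ modulo 4, and consider one class.

For a column $y$ of this class put $V(k,y)=S(k',y)$, where $k'$ is the row in the window of the block of $l(y)$ with $k'\equiv k\pmod{4h}$. Put $V(k,y)=0$ if there is no such row. The matrix $V$ is non-negative and has at most $4h$ different rows, so $\operatorname{rank}_+V\le4h$.

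Restrict $S-V$ to the columns of one block. Its rows are linear combinations of rows of the restricted $S$, so its rank is at most 4. It vanishes on the rows in the window.

For a row $k$ outside the window, $|k-l(y)|\ge h+1\ge2$. If $k'$ exists, then $|k'-l(y)|\le2h-1$ and $|k-k'|\ge4h$, so $|k-l(y)|\ge2h+1$. In that case $V(k,y)=O(\tau^{1-2h})$, while $a_kb_y=\Omega(\tau^{-2h})$. Thus in all cases

$$(S-V)(k,y)=a_kb_y(1+O(\tau)).$$

Apply Lemma A1 to the rows on each side of the window. Each block contributes at most 20, and the total over the four classes is at most $16h+20h$. ∎

**Theorem A1.** *For all integers $D,L\ge1$ and all $\Lambda\ge1$ there is $\tau_0>0$ such that, for $0<\tau<\tau_0$, every $(D,L,\Lambda)$-graded function has size at most $C(\sqrt D+\log L)$ on every compact interval. The constant $C$ is absolute.*

*Proof.* The constants in $O$ and $\Theta$ depend only on $D,L,\Lambda$. At a cost of two inequalities we may enlarge the interval so that it contains all the kinks $x_{k,i}=(\beta_k+2i)\tau^k$ of (5). For small $\tau$, the kinks of level $k+1$ lie to the left of those of level $k$.

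Let $\ell_{l,j}$ be the affine piece immediately to the right of $x_{l,j}$. Summing the terms of (5) which are active there, we get

$$\ell_{l,j}(x)=\tau^l\sigma_{l,j}\,x-\tau^{2l}\gamma_{l,j},\qquad \sigma_{l,j},\ \gamma_{l,j}=\Theta(1).$$

Similarly,

$$f(x_{k,i})=\tau^{2k}\big(w_k\,i(i+1)+\epsilon_k+\epsilon_k'\,i\big).$$

Here $\epsilon_k+\epsilon'_ki$ is the contribution of the levels beyond $k$. We have $\epsilon_k,\epsilon'_k=O(\tau)$, and $\epsilon_k=\Theta(\tau)$ when $k\le d-2$.

Delete from the slack matrix the rows of the two endpoints, the row $(d-1,0)$, and the column of the zero piece. This lowers the non-negative rank by at most 4. Divide row $(k,i)$ by $\tau^k$ and column $(l,j)$ by $\tau^l$. The resulting entry is the value at $(u,v)=(i,\,i(i+1))$ of the affine function

$$\Phi_{k;l,j}(u,v)=\tau^{k-l}\big(w_kv+\epsilon_k+\epsilon_k'u\big)-\sigma_{l,j}(\beta_k+2u)+\tau^{l-k}\gamma_{l,j}. \tag{A2}$$

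For fixed $(u,v)$, this is a matrix of rank at most 3, with rows $k$ and columns $(l,j)$.

*Rows with $i=0$.* These form the non-negative matrix $\Phi(0,0)$, with $k\le d-2$. By (A2) it satisfies condition (a) of Lemma A2. Its entries are $\tau^{k-l}\epsilon_k(1+O(\tau))$ for $k\le l-2$, and $\tau^{l-k}\gamma_{l,j}(1+O(\tau))$ for $k\ge l+2$. So (b) holds too, and the non-negative rank is at most $36\lceil\sqrt D\rceil$.

*Rows with $i\ge1$.* When $k=l$, the levels beyond $k$ contribute the same affine function of $u$ to $f$ and to $\ell_{k,j}$. Hence, identically in $(u,v)$,

$$\Phi_{k;k,j}(u,v)=w_k\big(v-2(j+1)u+j(j+1)\big).$$

Let $\Psi_{k;l,j}(u,v)$ denote the right-hand side, now for all $k$ and $l$. We bound the parts $\Psi$ and $\Phi-\Psi$ separately.

At $(u,v)=(i,i(i+1))$ we have

$$\Psi=w_k\big((x-y)^2-\tfrac14\big),\qquad x=i,\quad y=j+\tfrac12 .$$

Both $x$ and $y$ lie in $[0,2^e]$, where $e=\lceil\log L\rceil$. Subtract $2^{e-1}$ from both and use the identity

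$$(x-y)^2=(|x|-|y|)^2+4x_+(-y)_++4(-x)_+y_+ .$$

This splits off two non-negative terms of rank one. It leaves the same expression in an integer and a half-integer from $[0,2^{e-1}]$. After $e$ steps we have $x\in\{0,1\}$ and $y=\frac12$, and the remainder vanishes. So the part $\Psi$ has non-negative rank at most $2\lceil\log L\rceil$.

For the other part, choose a triangle in the half-plane $v\ge1$, depending only on $L$, which contains all points $(i,i(i+1))$ with $1\le i<L$. Every row of this part is a convex combination of rows of the three matrices $(\Phi-\Psi)(u,v)$, where $(u,v)$ is a vertex of the triangle.

Each of these three matrices has one row per level and rank at most 4. By (A2) its entries are

$$0\quad(k=l),\qquad \tau^{k-l}w_kv\,(1+O(\tau))\quad(k<l),\qquad \tau^{l-k}\gamma_{l,j}(1+O(\tau))\quad(k>l).$$

For small $\tau$ it is therefore non-negative, and Lemma A2 applies to it.

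Altogether the slack matrix has non-negative rank at most $144\lceil\sqrt D\rceil+2\lceil\log L\rceil+4$. The theorem follows from (A1). ∎

## References

[1] R. Ahlswede and A. A. Yudin, "On Partitions of a Rectangle into Rectangles with Restricted Number of Cross Sections," in *General Theory of Information Transfer and Combinatorics*, Lecture Notes in Computer Science 4123, Springer, 2006.

[2] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Math. Oper. Res.* 26 (2001), pp. 193–205.

[3] A. E. Black, C. Hertrich, S. Kober, and G. Loho, "Two Linear Programs are Better than One," arXiv:2610.15909, 2026.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] B. Bollobás, "On Generalized Graphs," *Acta Math. Acad. Sci. Hungar.* 16 (1965), pp. 447–452.

[6] A. Charnes, "Constrained Games and Linear Programming," *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953), pp. 639–641.

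[7] A. Charnes, P. Gribik, K. Kortanek, and A. Levine, "Polyextremal Principles and Separably-Infinite Programs," Research Report CCS 346, Center for Cybernetic Studies, The University of Texas at Austin, 1980.

[8] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended Formulations for Polygons," *Discrete Comput. Geom.* 48 (2012), pp. 658–668.

[9] J. Gouveia, R. Z. Robinson, and R. R. Thomas, "Worst-Case Results for Positive Semidefinite Rank," *Math. Programming* 153 (2015), pp. 201–212.

[10] P. Hrubeš, "On the Nonnegative Rank of Distance Matrices," *Inform. Process. Lett.* 112 (2012), pp. 457–461.

[11] A. Juditsky and A. Nemirovski, "On Well-Structured Convex-Concave Saddle Point Problems and Variational Inequalities with Monotone Operators," arXiv:2102.01002, 2021.

[12] V. Klee, "Some Characterizations of Convex Polyhedra," *Acta Math.* 102 (1959), pp. 79–107.

[13] M. Kwan, L. Sauermann, and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes," *Trans. Amer. Math. Soc.* 375 (2022); arXiv:2006.08836.

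[14] L. Lovász, "Flats in Matroids and Geometric Graphs," in *Combinatorial Surveys*, Academic Press, 1977, pp. 45–86.

[15] R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials," *C. R. Acad. Sci. Paris* 316 (1993), pp. 573–577.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] P. Schiele, E. Luxenberg, and S. Boyd, "Disciplined Saddle Programming," arXiv:2301.13427, 2023.

[18] H. E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," *Trans. Amer. Math. Soc.* 133 (1968), pp. 167–178.

[19] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.* 43 (1991), pp. 441–466.
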